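# THE DENSEST AT-LEAST-$k$ SUBGRAPH PROBLEM BELOW RATIO 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Densest-at-least-$k$-Subgraph problem (Dal$k$S) one looks for at least $k$ vertices of an $n$-vertex graph that induce the largest possible average degree. A 2-approximation has been known since 2007. We ask how far below 2 one can go as a function of $k$ and $n$.

For $\delta=k/n$ we give a randomized polynomial time algorithm with ratio $2-\Omega(\sqrt\delta\log(2/\delta))$. For every sufficiently small fixed rational $\delta$, this is optimal up to the hidden constant, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $k=n^\kappa$ and fixed $\eta>0$, a second randomized algorithm has ratio $2-n^{-\kappa(1-\kappa)/(3-\kappa)-\eta}$ and runs in time $n^{O(1/\eta)}$. This gives ratio $2-n^{-0.102}$ for all $k$. Finally, a lower bound against low-degree tests gives evidence that the exponent cannot be pushed below $0.1$.

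## 1. Introduction

The 2-approximation of Goldstein and Langberg [11] for Dal$k$S maximizes $|E(S)|-q|S|$ for a suitable $q$. If the maximizer is too small, it is padded with arbitrary vertices. The same work develops tools for finding small dense subgraphs, but applies them only to other variants of the problem. In this paper we ask how much is gained by choosing the padding well, and whether any algorithm can gain more.

### 1.1. Definitions.

Graphs are simple and unweighted, and $e(S)$ is the number of edges induced by $S$. The *density* of $S$ is $e(S)/|S|$, which is half its average degree.

**Definition 1.1** (Dal$k$S). The input is a graph on $n$ vertices and an integer $1\le k\le n$. A solution is a set of at least $k$ vertices, and $\mathrm{OPT}$ is the largest density of a solution. An algorithm has *ratio* $\alpha$ if with high probability it returns a solution of density at least $\mathrm{OPT}/\alpha$.

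Requiring exactly $k$ vertices gives the problem D$k$S, and requiring at most $k$ gives Dam$k$S.

**Definition 1.2** (Small Set Expansion Hypothesis, SSEH [17]). Let $P$ be the random walk matrix of a regular weighted graph on a set $\Omega$. Measures and inner products on $\Omega$ refer to the uniform distribution. SSEH states that for every $\eta>0$ there is $\mu>0$ for which it is NP-hard to distinguish between the following cases.

- *Yes:* some set $Q$ of measure $\mu$ has $\langle 1_Q,P1_Q\rangle\ge(1-\eta)\mu$.
- *No:* every set $S$ of measure $\mu$ has $\langle 1_S,P1_S\rangle\le\eta\mu$.

### 1.2. Previous work.

Andersen and Chellapilla [2] gave a 3-approximation for Dal$k$S. Ratio 2 was obtained by Andersen [1], by Khuller and Saha [14], and in [11]. The last two works also prove NP-hardness. The recent paper of Laekhanukit, Manurangsi and Trabelsi [15] lists 2 as the best known ratio.

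Under SSEH, no constant below 2 is achievable for all $k$. This was shown by Manurangsi [16] and independently by Bergner (see [15]). The same bound is derived in [15] from a strong hardness assumption on D$k$S. These results do not determine how the ratio approaches 2. For Vertex Cover on bounded degree graphs, the corresponding question was answered by Halperin [12] and, under the Unique Games Conjecture, by Austrin, Khot and Safra [4].

Our second algorithm builds on the caterpillar method of Bhaskara et al. [5], which approximates D$k$S within $n^{1/4+\eta}$. It also uses ideas from the bipartite version of that method, due to Chlamtáč, Dinitz and Makarychev [8].

### 1.3. Our results.

Our main result determines the order of the gain over 2 when $k=\delta n$. For small fixed rational $\delta$, and assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time is
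$$2-\Theta\big(\sqrt\delta\,\log(1/\delta)\big).$$
The algorithm (Theorem 3.1) needs no assumption and works for all $k$ and $n$. The matching hardness is Theorem 4.1.

When $k$ is much smaller than $n$, a different algorithm does better (Theorem 5.1). For $k=n^\kappa$ its gain is $n^{-\kappa(1-\kappa)/(3-\kappa)-\eta}$. Up to $\eta$, the exponent is at most $5-2\sqrt6<0.10103$, and it equals $1/10$ at $k=\sqrt n$. For that value of $k$ we show that a smaller exponent would solve a planted problem on which low-degree tests fail (Theorem 6.1). This last result is evidence of hardness, and is not a lower bound against all algorithms.

Both algorithms start from the same observation. When arbitrary padding fails, the edges outside the maximizer define a *directed* random walk, and the optimal solution contains a set that this walk rarely leaves. It then suffices to find a small set that the walk stays in with a small probability.

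### 1.4. Paper structure.

Section 2 reduces Dal$k$S to this problem on random walks. Section 3 solves it by semidefinite programming, and Section 4 proves the matching hardness. Section 5 presents the algorithm for small $k$, and Section 6 studies the planted problem. We make no attempt to optimize constants.

## 2. From Dal$k$S to sets with small leak

A nonnegative square matrix $M$ is *substochastic* if its row sums are at most 1. Write $M(A,B)=\sum_{v\in A,u\in B}M(v,u)$. The *$M$-density* of a nonempty set $S$ is $M(S,S)/|S|$. Its *leak* is
$$\lambda(S)=|S|-M(S,S)=\sum_{v\in S}\big(1-M(v,S)\big).$$

**Definition 2.1.** Let $0<\theta\le1$ and $k\ge2/\theta$. An instance of $\mathrm{Leak}(k,\theta)$ is a substochastic matrix for which some unknown set $T$ satisfies $k/2\le|T|\le k$ and $\lambda(T)\le\theta k$. The task is to find a set of size at most $k$ and $M$-density at least $\theta$.

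We use the following form of the Fixing Lemma (Lemma 4.5 of [11]).

**Lemma 2.2.** *If $2\le r\le|S|$, one can efficiently find $r$ elements of $S$ that retain a fraction at least $\frac12(r/|S|)^2$ of $M(S,S)$. In particular, a set $S$ of $M$-density $\gamma$ yields a set of size at most $k$ and $M$-density at least $\frac\gamma2\min(1,k/|S|)$.*

*Proof.* A random $r$-subset retains each entry with probability at least $\frac{r(r-1)}{|S|(|S|-1)}$. Apply the method of conditional expectations. □

**Theorem 2.3.** *Suppose that $\mathrm{Leak}(k,\theta)$ can be solved on matrices of order at most $n$. Then, with polynomial overhead, Dal$k$S on $n$ vertices can be approximated within $2-\theta/100$. If $k<2/\theta$, no call to the solver is needed.*

*Proof.* Put $\epsilon=\theta/100$. There are polynomially many candidates for $\mathrm{OPT}$, so we may assume that it is known and positive. Let $q=\mathrm{OPT}/(2-\epsilon)$. We must find a solution of density $q$.

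As in Lemma 3.1 of [11], compute a maximizer $C$ of the supermodular function $\phi(S)=e(S)-q|S|$. If $|C|\ge k$, return $C$. If $|C|<k$ and $e(C)\ge qk$, pad $C$ to size $k$. From now on $|C|<k$ and $e(C)<qk$.

*The matrix.* For $X\subseteq V\setminus C$ let $f(X)=e(C\cup X)-e(C)$. By the choice of $C$ we have $f(X)\le q|X|$. This is Hall's condition for splitting each edge not inside $C$ fractionally among its endpoints outside $C$, so that every vertex receives at most $q$. (Such splittings are the dual solutions of Charikar's LP [7].) Find one by a flow computation.

For distinct $v,u\notin C$, let $qM(v,u)$ be the share of the edge $vu$ given to $v$, or 0 if there is no such edge. Let $qM(v,v)$ be the number of edges from $v$ to $C$. Then $M$ is substochastic, and $qM(X,X)=f(X)$.

*The hidden set.* Let $S^*$ be optimal, $s=|S^*|$ and $T=S^*\setminus C$. Supermodularity and the choice of $C$ give $\phi(C\cup S^*)\ge\phi(S^*)=(1-\epsilon)qs$. On the other hand,
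$$\phi(C\cup S^*)=\phi(C)-q\lambda(T)<q\big(k-|C|-\lambda(T)\big).$$
Since $s\ge k$, we get $\lambda(T)+|C|<\epsilon k$ and $s<(1+2\epsilon)k$. Also
$$e(C)\ge\phi(C)\ge\phi(S^*)\ge(1-\epsilon)qk.$$
In particular $C\neq\emptyset$, so $k>1/\epsilon$.

Every nonempty set $T$ has an element $v$ with $M(T,v)\le1$, and deleting it raises the leak by at most 1. After at most $2\epsilon k$ such deletions we have $k/2\le|T|\le k$ and $\lambda(T)\le3\epsilon k\le\theta k/2$.

*The padding.* We accumulate pieces as in the reduction from D$k$S to Dam$k$S in [11]. Start with $X=\emptyset$. While $M(X,X)<\theta k/2$, do the following.

a) Let $M'$ be $M$ with the entries in $X\times X$ set to zero.

b) Solve $\mathrm{Leak}(k,\theta)$ on $M'$, and add the resulting set to $X$.

The leak of $T$ in $M'$ is at most $\theta k$, so each call is legitimate. Each call enlarges $X$ and preserves $M(X,X)\ge\theta|X|$. Thus $|X|<k/2$ before the last call, and $|X|\le3k/2$ after it.

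If necessary, shrink $X$ to $\lfloor k/2\rfloor$ elements by Lemma 2.2. As $k>100$, this retains a fraction at least $1/20$, so $M(X,X)\ge\epsilon k$. Now $|C\cup X|\le k$ and
$$e(C\cup X)\ge(1-\epsilon)qk+\epsilon qk=qk.$$
Pad this set to size $k$. □

## 3. A $2-\Omega(\sqrt\delta\log(2/\delta))$ approximation for Dal$k$S

**Theorem 3.1.** *For an absolute constant $c_0>0$, Dal$k$S has a randomized polynomial time algorithm with ratio $2-c_0\sqrt{k/n}\,\ln(2n/k)$.*

Let $c$ and $\delta_0$ be small absolute constants, chosen in this order. In this section
$$\delta=\min(k/n,\delta_0),\qquad L=\ln(1/\delta),\qquad\theta=c\sqrt\delta L .$$
By Theorem 2.3 it suffices to solve $\mathrm{Leak}(k,\theta)$ on matrices of order at most $k/\delta$.

### 3.1. The relaxation.

We use vertex and pair variables as in the LP of [11]. We add positive semidefiniteness and the spreading constraint used for small set expansion in [18]. Find a positive semidefinite matrix $Y$, with diagonal $y_v=Y_{vv}$, such that
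$$0\le Y_{vu}\le y_v\le1,\qquad\sum_uY_{vu}\le ky_v,\qquad\sum_vy_v\ge k/2,$$
$$\sum_vy_v\big(1-M(v,V)\big)+\sum_{v,u}M(v,u)\,(y_v-Y_{vu})\le\theta k.\tag{3.1}$$
Here $V$ is the index set of $M$. The matrix $1_T1_T^{\top}$ is feasible. As usual, we ignore the arbitrarily small error in solving the program.

The *correlation* of $v$ and $u$ is $\rho_{vu}=Y_{vu}/\sqrt{y_vy_u}$. We round with several random hyperplanes, a standard device [9, 10].

**Lemma 3.2.** *Let $A,A'$ be sets of size at most $N$. Suppose that on each of them $y$ is positive and varies by a factor of at most 2. Suppose also that the pairs in $A\times A'$ of correlation at least $\rho\ge0$ have total $M$-weight at least $\sigma N$. Let $m\ge1$ be an integer with $2^m\ge N/k$, and put $p=(\frac12+\frac1\pi\arcsin\rho)^m$. Then, with probability at least $p\sigma/4$, we can efficiently find a set of size at most $k$ and $M$-density at least $p\sigma/56$.*

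*Proof.* Write $Y$ as a Gram matrix, and cut $A\cup A'$ into cells by $m$ random hyperplanes through the origin. Two elements share a cell with probability $(\frac12+\frac1\pi\arcsin\rho_{vu})^m$. This is convex in $\rho_{vu}\in[0,1]$, so it is at most $2^{-m}+\rho_{vu}$.

For $v\in A$, the spreading constraint gives $\sum_{u\in A}\rho_{vu}\le2k$. Summing over the cells $S$, we obtain
$$\mathbb E\sum_S|S\cap A|^2\le N^22^{-m}+2kN\le3kN.$$
The same holds for $A'$, so $\mathbb E\sum_S|S|^2\le12kN$. Also $\sum_S|S|\le2N$ and $\mathbb E\sum_SM(S,S)\ge p\sigma N$. Therefore
$$\sum_S\Big(M(S,S)-\frac{p\sigma}{28}|S|\big(1+|S|/k\big)\Big)$$
has mean at least $p\sigma N/2$. It never exceeds $2N$, so it is positive with probability at least $p\sigma/4$. Apply Lemma 2.2 to a cell whose term is positive. □

In our applications $p\sigma$ is at least inverse polynomial, so repetition makes success very likely.

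### 3.2. Proof of Theorem 3.1.

*Bands.* Since $Y_{vu}\le\min(y_v,y_u)$, constraint (3.1) implies
$$\int_0^1\lambda(\{v:y_v\ge\tau\})\,d\tau=\sum_vy_v-\sum_{v,u}M(v,u)\min(y_v,y_u)\le\theta k .$$
Let $x_i=1.1^{-i}$ for $i\ge1$. Choose $\tau_i\in(x_i,1.1x_i]$ so that $U_i=\{v:y_v\ge\tau_i\}$ has leak at most $10\theta k/x_i$. Let $U_0=\emptyset$ and $B_i=U_i\setminus U_{i-1}$. On $B_i$ we have $x_i\le y_v\le1.21x_i$.

Put $N_i=40\theta k/x_i$, and note that $N_i\ge1$. Let $I=O(L)$ be the last index with $x_I\ge\delta/8$. The elements outside $U_I$ contribute at most $k/4$ to $\sum y_v$. If $|B_i|<N_i$ held for all $i\le I$, the remaining elements would contribute $O(\theta Lk)<k/4$, which is impossible.

So let $i\le I$ be the first index with $|B_i|\ge N_i$, and write $B=B_i$. For $j<i$ we have $|B_j|<N_j$, and hence $|U_j|\le11N_j$.

Call $(v,u)\in B\times U_i$ *tight* if $Y_{vu}\ge0.9x_i$. The leak bound gives $M(B,U_i)\ge|B|-10\theta k/x_i$. By (3.1), the pairs that are not tight weigh at most $10\theta k/x_i$. Thus the tight pairs weigh at least $|B|/2$.

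Put $x^*=\delta L^2$, and split the tight pairs into three classes according to the band of $u$. One class weighs at least $|B|/6$.

*Case 1: $u\in B$.* These pairs have correlation at least $0.9/1.21>1/\sqrt2$. Apply Lemma 3.2 with $A=A'=B$, $N=|B|\le k/\delta$ and $m=\lceil\log_2(1/\delta)\rceil$. The resulting density is $\Omega((3/4)^m)=\Omega(\delta^{0.42})$.

*Case 2: $u\in B_j$ with $j<i$ and $x_j\ge x^*$.* Let $J$ be the last such index. Take $U_J$ together with the $\lceil N_J\rceil$ elements of $B$ that send it the most weight. This set has size at most $13N_J$ and $M$-density at least $1/78$. Since $N_J\le40ck/(\sqrt\delta L)$, Lemma 2.2 gives density $\Omega(\sqrt\delta L)$.

*Case 3: $u\in B_j$ with $j<i$ and $x_j<x^*$.* Over these indices $\sum_jx_j/x^*\le11$. So for one such $j$, writing $g=x^*/x_j>1$, the tight pairs in $B\times B_j$ weigh at least $|B|/(66g)$. Their correlation is at least
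$$\frac{0.9}{1.21}\sqrt{x_i/x_j}\ge\rho:=\frac{\sqrt g}{4L}.$$
Let $N=\lceil N_j\rceil$. For $c\le1/80$ we have $N\le gk/(\sqrt\delta L)$. Let $A$ consist of the $N$ elements of $B$ that send the most tight weight to $A'=B_j$.

Apply Lemma 3.2 with $\sigma=1/(66g)$ and $m=\lceil\log_2(g/(\sqrt\delta L))\rceil$. For small $\delta$ we have $m\ge L/2$, and so
$$p\ge2^{-m}(1+2\rho/\pi)^m\ge\frac{\sqrt\delta L}{2g}\,e^{\sqrt g/(8\pi)} .$$
The function $g^{-2}e^{\sqrt g/(8\pi)}$ is bounded away from zero on $g\ge1$. The resulting density is again $\Omega(\sqrt\delta L)$.

The hidden constants in these three density bounds do not depend on $c$. For small enough $c$, each case gives density at least $\theta$. □

## 4. The ratio of Section 3 is optimal under SSEH

**Theorem 4.1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ with the following property. For every sufficiently small rational $\delta>0$, no randomized polynomial time algorithm has ratio $2-C\sqrt\delta\ln(1/\delta)$ on the instances with $k=\delta n$.*

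As in earlier reductions [11, 15, 16], we attach a dense component to a hard graph.

**Lemma 4.2.** *Let $0<\epsilon\le1/10$ and $t>0$. Let $G$ be the disjoint union of a graph $B$ and a clique that has at most $\epsilon k$ vertices and between $tk$ and $(1+\epsilon)tk$ edges.*

*(a) If some set of between $k$ and $(1+\epsilon)k$ vertices of $B$ spans at least $(1-\epsilon)tk$ edges, then $\mathrm{OPT}\ge(2-5\epsilon)t$.*

*(b) If for all $u\ge k$ every set of at most $u$ vertices of $B$ spans at most $tu\min(1+\epsilon,\epsilon u/k)$ edges, then $\mathrm{OPT}\le(1+2\epsilon)t$.*

*Hence an algorithm with ratio $2-10\epsilon$ distinguishes (a) from (b).*

*Proof.* For (a), add the clique to the given set. For (b), a set of size $xk$ with $x\ge1$ has density at most
$$t\big((1+\epsilon)/x+\min(1+\epsilon,\epsilon x)\big).$$
This expression is convex on $[1,(1+\epsilon)/\epsilon]$, equals $(1+2\epsilon)t$ at both endpoints, and decreases afterwards. □

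### 4.1. The construction.

Let $L=\lceil\ln(1/\delta)\rceil$. Take an instance of Definition 1.2, with $\eta$ sufficiently small in terms of $\delta$.

In the No case, passing to a superset or a random subset of measure $\mu$ shows that, for $m\ge1$,
$$\langle1_S,P1_S\rangle\le2m^2\eta\mu\quad\text{whenever $S$ has measure at most }m\mu.\tag{4.1}$$
Taking $S=\Omega$ shows that $\mu\le2\eta$, since No instances of unbounded size must exist.

We use the product construction with blank symbols and permuted coordinates of Raghavendra, Steurer and Tulsiani [19] (see also [16]). Let $N=\lceil4\delta L^2/\mu\rceil$ and $N_1=N-\lceil\delta N\rceil$. For small $\eta$ we have $N\ge1/\delta$ and $\mu N\le5\delta L^2\le1$.

Draw independent pairs $(X_i,Y_i)$, for $1\le i\le N$, as follows.

a) With probability $1/L^2$, $X_i$ is uniform in $\Omega$. Otherwise $X_i=\bot$.

b) If $i\le N_1$ and $X_i\ne\bot$, then $Y_i$ is one step of $P$ from $X_i$. Otherwise $Y_i$ is uniform in $\Omega$, independently of $X_i$.

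The *row* $X$ is the multiset of the $X_i$, and the *column* $Y$ is the multiset of the $Y_i$.

In the Yes case, let $A^*$ be the set of rows that meet $Q$, and let $Z$ be the set of columns that meet $Q$. Then
$$\Pr[X\in A^*]\ge2\delta,\qquad\Pr[Y\in Z]\le5\delta L^2,\qquad\Pr[Y\in Z\mid X\in A^*]\ge1-3\delta.\tag{4.2}$$
For the last bound, choose a random index $i$ with $X_i\in Q$. The index is uniform, and given the index, $X_i$ is uniform in $Q$. So $Y_i\notin Q$ with probability at most $2\delta+\eta$.

**Lemma 4.3.** *In the No case, all $[0,1]$-valued functions $f$ of the row and $g$ of the column satisfy*
$$\mathbb E[f(X)g(Y)]\le C_0(\mathbb Ef+\delta)(\mathbb Eg+\delta),$$
*where $C_0$ is an absolute constant.*

*Proof.* We argue one coordinate at a time, as in proofs of hypercontractivity. Put
$$F_i=\delta+\mathbb E[f\mid X_1,\dots,X_i],\qquad G_i=\delta+\mathbb E[g\mid Y_1,\dots,Y_i],\qquad r=1-16/L.$$
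For small $\delta$ we have $r\ge1/2$. We claim that for $i<N_1$, conditioned on the first $i$ pairs,
$$\mathbb E\,(F_{i+1}G_{i+1})^r\le(1+1/N)(F_iG_i)^r.\tag{4.3}$$
This suffices. Beyond $N_1$ the two sequences are independent, and all products $F_iG_i$ lie in $[\delta^2,4]$. Hence
$$\mathbb E[fg]\le\mathbb E[F_{N_1}G_{N_1}]\le4\,\mathbb E(F_{N_1}G_{N_1})^r\le4e\,(F_0G_0)^r\le4e^{33}F_0G_0 .$$

To prove (4.3), write $F_{i+1}/F_i=1+u(X_{i+1})$ and $G_{i+1}/G_i=1+w(Y_{i+1})$. Both $u$ and $w$ have mean zero.

The function $f$ is symmetric in the remaining $N-i\ge\delta N$ coordinates. Its centered conditional expectations on these single coordinates are orthogonal and have equal norms. So each has variance at most $1/(\delta N)$. The same holds for $g$. With $D=\delta^{-3}$, it follows that
$$|u|,|w|\le D,\qquad\|u\|^2,\|w\|^2\le D/N,$$
where $\|\cdot\|$ denotes the $L^2$ norm.

Let $a=(1+u)^r-1$ and $b=(1+w)^r-1$. Then $|a|\le|u|$ and $|b|\le|w|$. Let $u_1$ and $a_1$ equal $u$ and $a$ where $|u|\le1$, and zero elsewhere. Put $a_2=a-a_1$, and define $w_1,b_1,b_2$ likewise.

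Concavity and Taylor's theorem give $a\le ru-(1-r)u_1^2/16$. So $-1\le\mathbb Ea\le-\|u_1\|^2/L$, and similarly for $b$. Consequently $\mathbb Ea\,\mathbb Eb\le-(\mathbb Ea+\mathbb Eb)/2$, and
$$\mathbb E(1+a)(1+b)\le1-\frac{\|u_1\|^2+\|w_1\|^2}{2L}+\mathrm{Cov}(a,b).\tag{4.4}$$

For any functions $a'$ of $X_{i+1}$ and $b'$ of $Y_{i+1}$,
$$\mathrm{Cov}(a',b')=L^{-2}\big\langle a'|_\Omega,\,P(b'-\mathbb Eb')\big\rangle,\qquad\big\|a'|_\Omega\big\|\le L\|a'\|.\tag{4.5}$$
Hence $\mathrm{Cov}(a_1,b_1)\le\|u_1\|\|w_1\|/L$, which is absorbed by the negative term in (4.4).

It remains to bound $\mathrm{Cov}(a_2,b)+\mathrm{Cov}(a_1,b_2)$. By Chebyshev's inequality, each of $a_2|_\Omega$ and $b_2$ is supported on a set $S$ of measure at most $DL^2/N\le m\mu$, where $m=\delta^{-4}$. Put $\tau=\eta^{1/3}$. The set $S'=\{P1_S\ge\tau\}$ has measure at most $m\mu/\tau$. Applying (4.1) to $S\cup S'$ gives
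$$\|P1_S\|^2\le\tau m\mu+\langle1_{S'},P1_S\rangle\le9m^2\eta^{1/3}\mu\le9m^2\eta^{1/3}/N .$$
So both $P(a_2|_\Omega)$ and $Pb_2$ have norm at most $3Dm\eta^{1/6}/\sqrt N$. By (4.5) and the symmetry of $P$, each of the two covariances is at most $3D^{3/2}m\eta^{1/6}/N$. For small $\eta$ their sum is at most $1/N$, which proves (4.3). □

### 4.2. Proof of Theorem 4.1.

Let $p(x,y)$ be the distribution of $(X,Y)$, with marginals $p(x)$ and $p(y)$. Since $N$ is a constant, it can be computed in polynomial time. Let $k$ be a sufficiently large polynomial in $|\Omega|$, with $k/\delta$ an integer. Put
$$\epsilon_0=\sqrt\delta L,\qquad n_1=\frac k{2\delta},\qquad n_2=\frac k{\epsilon_0},\qquad t=\frac{\delta k}{|\Omega|^N}.$$
The bipartite graph $B$ has $p(x)n_1$ copies of each row $x$ and $p(y)n_2$ copies of each column $y$, up to rounding. Join a copy of $x$ to a copy of $y$ independently with probability
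$$\frac t{n_2}\cdot\frac{p(x,y)}{p(x)p(y)}.$$
This is at most 1 because $p(y)\ge|\Omega|^{-N}$.

Consider a vertex set containing fractions $f(x)$ and $g(y)$ of the copies. It spans $tn_1\mathbb E[fg]$ edges in expectation. By Hoeffding's inequality and a union bound, with high probability all sets deviate from their expectations by $O((k/\delta)^{3/2})$. For our large $k$, this error and the rounding errors total at most $\delta tk$.

In the Yes case, (4.2) provides at least $k$ copies of rows in $A^*$. Take $k$ of them, in proportion to $p(x)$, together with all copies of $Z$. This set has at most $k+5\epsilon_0k$ vertices and at least $(1-4\delta)tk$ edges, up to rounding.

In the No case, consider a set of at most $u$ vertices, where $u\ge k$. It spans at most $tu+\delta tk$ edges. By Lemma 4.3 it also spans at most
$$C_0t\,(u+k/2)(\epsilon_0u/k+\delta)+\delta tk\le(3C_0+1)\,\epsilon_0tu^2/k$$
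edges.

Add the smallest clique with at least $tk$ edges, and add isolated vertices until $n=k/\delta$. Lemma 4.2 applies with $\epsilon=(3C_0+6)\epsilon_0$, and the theorem follows. □

## 5. Improving the ratio for small $k$

**Theorem 5.1.** *Fix $\eta>0$ and write $k=n^\kappa$. Dal$k$S has a randomized algorithm with running time $n^{O(1/\eta)}$ and ratio*
$$2-n^{-\frac{\kappa(1-\kappa)}{3-\kappa}-\eta}.$$

We may assume that $\eta<1$, and that $n$ is large in terms of $\eta$. By Theorem 2.3, after rescaling $\eta$, it suffices to solve $\mathrm{Leak}(k,\theta)$ for $\theta=n^{-\kappa(1-\kappa)/(3-\kappa)-\eta}$. Put $\ell=\lceil\log_2n\rceil+1$.

### 5.1. Walks.

View $M$ as a random walk that dies with the probability missing from each row. We show that either a good set is easy to find, or some power of $M$ funnels $T$ into a much smaller set. The proof uses truncated walks, as in local partitioning [20].

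**Lemma 5.2.** *Either we can efficiently find a set of size at most $k$ and $M$-density $\Omega(1/\ell^2)$, or there exist $1\le j\le\ell$ and $Z\subseteq T$ with $|Z|\le4\ell\theta k$ and $M^j(T,Z)\ge k/(16\ell)$.*

*Proof.* Let $Z=\{v\in T:M(v,T)<1-1/(4\ell)\}$. Then $|Z|\le4\ell\theta k\le k/4$. Suppose that from every $v\in T\setminus Z$ the walk visits $Z$ within $\ell$ steps with probability at least $1/4$. Then $\sum_{j=1}^\ell M^j(T,Z)\ge k/16$, and the second alternative holds.

Otherwise fix a $v$ for which this fails; the algorithm tries all $v$. The probability of dying or leaving $T$ within $\ell$ steps, before visiting $Z$, is at most $1/4$. So the walk stays in $T$ for $\ell$ steps with probability at least $1/2$. Let
$$U_0=\Big\{x:\sum_{j=0}^\ell M^j(v,x)\ge\frac1{4k}\Big\}.$$
Then $|U_0|\le4(\ell+1)k$. The walk visits $T\setminus U_0$ with probability at most $1/4$. It therefore stays in $U_0$ for $\ell$ steps with probability at least $1/4$.

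Define $U_{i+1}=\{x\in U_i:M(x,U_i)\ge1/(5\ell)\}$. If some $U_i$ has $M$-density at least $1/(10\ell)$, Lemma 2.2 gives the first alternative.

If not, then $|U_{i+1}|\le|U_i|/2$ for all $i$, so $U_\ell=\emptyset$. Say that $x$ has level $i$ if $x\in U_i\setminus U_{i+1}$. A walk that stays in $U_0$ for $\ell$ steps must take a step that does not lower its level. Each step does so with probability below $1/(5\ell)$. The total is at most $1/5$, a contradiction. □

The next lemma takes us back from $M^j$ to $M$.

**Lemma 5.3.** *Let $1\le j\le\ell$. Suppose we are given nonempty sets $A,S$ of size at most $k$ with $M^j(A,S)\ge\gamma(|A|+|S|)$. Then we can efficiently find a set of size at most $k$ and $M$-density at least $\gamma/(32\ell)$.*

*Proof.* Start with $U=A\cup S$. Repeatedly add an element $x\notin U$ with $M(x,U)\ge\gamma/(2\ell)$. If $U$ doubles in size, stop; its $M$-density is then at least $\gamma/(4\ell)$.

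Otherwise the process runs out of elements to add. A walk from $A$ to $S$ either takes its first step inside $U$, or later enters $U$ from outside. Thus $M^j(A,S)\le M(A,U)+\gamma|A|/2$, and $U$ has $M$-density at least $\gamma/4$.

In both cases $|U|\le4k$. Apply Lemma 2.2. □

### 5.2. Finding a dense pair.

Let $h=3\ell$. In a bipartite graph, a *dense pair* consists of nonempty sets $A,S$ on opposite sides, each of size at most $k$, with $e(A,S)\ge h(|A|+|S|)$.

The next lemma follows the backbone and hair scheme of [5, 8]. As in [8], vertices of high degree are set aside. Our hairs have length two, and we use the degrees on both sides of the hidden subgraph.

**Lemma 5.4.** *Let $B$ be a bipartite graph with at most $n$ vertices on each side and left degrees at most $\Delta$, where $1\le\Delta\le k$. Suppose that some left set $T$ with $|T|\le k$ and some right set $Z$ satisfy $e(T,Z)\ge\max(a|T|,b|Z|)>0$, where*
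$$a,b\ge n^{\eta/2},\qquad ab\ge n^\eta(\Delta n/k)^\kappa.\tag{5.1}$$
*Then a dense pair can be found in time $n^{O(1/\eta)}$.*

*Proof.* We first describe how to *test* a set $X$ lying on one side. The test either finds a dense pair or establishes both of the following facts, in which $Y$ lies on the other side.

- (T1) If $|X|\le k$, then $e(X',Y)\le2h(|X'|+|Y|)$ for all $X'\subseteq X$ and all $Y$.
- (T2) $e(X,Y)\le2h\max(k,|X|)$ whenever $|Y|\le k$.

If (T1) fails, the edges at $X$ contain a subgraph of minimum degree at least $2h$, which we find by peeling. Let its sides be $X'\subseteq X$ and $Y'$. Any $\min(|X'|,|Y'|)$ vertices of $Y'$ form a dense pair with $X'$.

If (T2) fails, it fails for the set $Y$ of at most $k$ vertices with the most neighbors in $X$. Then $Y$ forms a dense pair with the $\min(k,|X|)$ vertices of $X$ that have the most neighbors in $Y$.

Let $\mathrm{Hv}(X)$ be the set of vertices with more than $2h\max(1,|X|/k)$ neighbors in $X$. By (T2), $|\mathrm{Hv}(X)|<k$. We write $\Gamma$ for neighborhoods.

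**Algorithm 5.5.** Stop as soon as a test finds a dense pair.

a) Test the whole left side $V_1$ and the set $\mathrm{Hv}(V_1)$. Delete $\mathrm{Hv}(V_1)$, so that all right degrees are at most $2hn/k$. Test $\Gamma(v)$ for every left vertex $v$.

b) Explore a search forest to depth $\lceil2/\eta\rceil+1$. Its nodes are pairs $(A,N)$, with $A\subseteq V_1$, $|A|\le N$ and $1\le N\le n$. The roots are all pairs $(\{v\},1)$. At each node test $A$, $\Gamma(A)$ and $\mathrm{Hv}(A)$.

c) If $N\le k/\Delta$, put $N'=N\Delta n/k$ and form the set $\Gamma(\Gamma(A))$.

d) If $N>k/\Delta$, put $N'=N\Delta/k$. For each $u\in V_1$ form $A_u=A\cap\Gamma(\Gamma(u)\setminus\mathrm{Hv}(A))$.

e) Cut each set formed in (c) or (d) into blocks of size $\lfloor N'\rfloor$, with one block possibly smaller. Each block $A'$ gives a child $(A',N')$.

Each node has at most $n^2$ children, so the running time is as claimed. Suppose that no test finds a dense pair.

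By (T1), step (a) deletes at most $2h(|T|+|Z|)\le e(T,Z)/2$ of the edges between $T$ and $Z$. In the remaining graph on $T\cup Z$, repeatedly discard left vertices of degree below $a/4$ and right vertices of degree below $b/4$. This leaves a nonempty graph $H$, with sides $T^*$ and $Z^*$.

If $X$ is a tested set with $|X|\le k$, then (T1) gives
$$|\Gamma_H(X')|\ge\frac{a|X'|}{16h}\ \text{ for }X'\subseteq X\cap T^*,\qquad|\Gamma_H(X')|\ge\frac{b|X'|}{16h}\ \text{ for }X'\subseteq X\cap Z^*.\tag{5.2}$$

We show by induction that at each depth $i$ some node satisfies
$$K:=|A\cap T^*|\ge N^\kappa n^{i\eta/2}.$$
This holds for $i=0$ and is impossible for $i>2/\eta$, so it will finish the proof.

*Step (c).* Both $A$ and $\Gamma(A)$ have size at most $k$. By (5.2), $\Gamma(\Gamma(A))$ contains at least $abK/(256h^2)$ vertices of $T^*$. Its size is at most $2hN'$, so it has at most $5h$ blocks. One block contains $\Omega(abK/h^3)$ vertices of $T^*$.

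*Step (d).* We first bound the number of blocks. We have
$$\sum_{u\in T^*}|A_u|\le e(T^*,\Gamma(A))\cdot2h\max(1,|A|/k)\le4h^2\Delta N .$$
For $|A|\le k$ this uses (T2) for $\Gamma(A)$, together with $\Delta N>k$. For $|A|>k$ it uses $e(T^*,\Gamma(A))\le k\Delta$. Hence the sets $A_u$ with $u\in T^*$ have at most $9h^2k$ blocks in total.

By (5.2), $|\mathrm{Hv}(A)\cap Z^*|\le16hk/b$. By the induction hypothesis and (5.1),
$$K\ge(k/\Delta)^\kappa\ge n^\eta k/(ab).$$
So by (T1), the number of edges of $H$ between $A\cap T^*$ and $\mathrm{Hv}(A)$ is at most $2h(K+16hk/b)\le aK/8$. At least $aK/8$ edges of $H$ therefore go from $A\cap T^*$ to vertices outside $\mathrm{Hv}(A)$.

For each $v\in A\cap T^*$, apply (5.2) to $\Gamma_H(v)\setminus\mathrm{Hv}(A)$, which lies in the tested set $\Gamma(v)$. Every $u\in T^*$ reached in this way has $v\in A_u$. Hence
$$\sum_{u\in T^*}|A_u\cap T^*|\ge\frac{abK}{128h}.$$
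One block contains $\Omega(abK/(h^3k))$ vertices of $T^*$.

Since $k=n^\kappa$, condition (5.1) shows that in both steps $K$ is multiplied by at least $\Omega(n^\eta/h^3)\,(N'/N)^\kappa$. For large $n$ this exceeds $n^{\eta/2}(N'/N)^\kappa$, which completes the induction. □

### 5.3. Proof of Theorem 5.1: computing the final ratio.

The first alternative of Lemma 5.2 solves the instance. So assume the second, and try all $j$. Put $W=M^j$ and $t=1/(\theta\ell^3)$.

If $W$ has an entry of at least $1/(32\ell t)$, Lemma 5.3 gives $M$-density $\Omega(\theta\ell)\ge\theta$. Otherwise $W(T,Z)\ge k/(16\ell)$ forces $|Z|\ge2t$, and so $2t\le k$.

Form a bipartite graph on two copies of the index set. Include each edge $(v,x)$ independently with probability $tW(v,x)$. By Chernoff bounds, the following hold with high probability.

- All left degrees are at most $\Delta=2t$.
- $e(T,Z)\ge tk/(32\ell)$.
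- Every dense pair has $tW(A,S)\ge|A|+|S|$.

For the last item, recall that a sum of independent indicators reaches a value $r$ that is at least six times its mean with probability at most $2^{-r}$. So a pair of total size $s$ with $tW(A,S)<s$ is dense with probability at most $n^{-3s}$. There are at most $(2n)^s$ such pairs.

Since $|Z|\le4k/(\ell^2t)$, we may take $a=t/(32\ell)$ and $b=t^2$. Condition (5.1) holds because
$$\frac{ab}{(\Delta n/k)^\kappa}\ge\frac{t^{3-\kappa}}{64\ell\,n^{\kappa(1-\kappa)}}\ge\frac{n^{2\eta}}{64\ell^{10}}\ge n^\eta .$$
Lemma 5.4 finds a dense pair. Lemma 5.3 turns it into a set of size at most $k$ and $M$-density at least $1/(32\ell t)\ge\theta$. □

**Corollary 5.6.** *For all $k$, Dal$k$S has a randomized polynomial time algorithm with ratio $2-n^{-0.102}$.*

*Proof.* With $x=3-\kappa$, we have $\kappa(1-\kappa)/(3-\kappa)=5-x-6/x\le5-2\sqrt6<0.10103$. □

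## 6. A planted problem at $k=\sqrt n$

We use a version of the unbalanced expansion problem of Applebaum, Barak and Wigderson [3]. Fix $0<\eta<1/20$, and let
$$k=\lceil\sqrt n\rceil,\qquad t=\lfloor n^{1/10-\eta}\rfloor,\qquad m=kt,\qquad z=\lfloor k/t\rfloor .$$
The input consists of $n$ rows, each an element of $[m]^t$.

- Under $\mathcal D_0$, the rows are independent and uniform.
- Under $\mathcal D_1$, a uniformly random $z$-subset $Z\subseteq[m]$ is drawn first. Each row is then independently uniform in $Z^t$ with probability $p=2k/n$, and uniform in $[m]^t$ otherwise.

**Theorem 6.1.** *(a) A Dal$k$S algorithm with ratio $2-n^{-1/10+2\eta}$, run on a graph with $(1+o(1))n$ vertices built from the input, distinguishes $\mathcal D_0$ from $\mathcal D_1$ with high probability.*

*(b) Let $F$ be any sum of functions, each depending on at most $n^\eta$ rows. Then*
$$|\mathbb E_{\mathcal D_1}F-\mathbb E_{\mathcal D_0}F|\le o(1)\sqrt{\mathrm{Var}_{\mathcal D_0}F},$$
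*where the $o(1)$ term does not depend on $F$.*

*Proof.* (a) Let $B$ join each row to the elements it contains, and put $\epsilon=6\log_2n/t$. The smallest clique with at least $tk$ edges meets the requirements of Lemma 4.2.

Under $\mathcal D_1$, with high probability at least $k$ rows are drawn from $Z^t$. Each has $o(1)$ repeated entries in expectation. So $k$ of them, together with $Z$, satisfy condition (a) of the lemma with high probability.

Under $\mathcal D_0$, a set of at most $u$ vertices always spans at most $tu$ edges. Its edge count is dominated by a binomial variable of mean $u^2/k$. For $u\ge k$, the count exceeds $\epsilon tu^2/k$ with probability at most $n^{-6u}$. A union bound gives condition (b) of the lemma.

(b) We compute the low-degree likelihood ratio, measuring degree by the number of rows as in [6]. Given $Z$, the likelihood ratio of a single row $r$ is $1+g_Z(r)$, where
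$$g_Z(r)=p\big((m/z)^t1[r\in Z^t]-1\big).$$
Under $\mathcal D_0$ we have $\mathbb Eg_Z=0$ and $\mathbb Eg_Zg_{Z'}=p^2(\xi^t-1)$. Here $\xi=|Z\cap Z'|/\mu$ and $\mu=z^2/m\ge t^2n^{5\eta}/2$.

Expand the product over the rows, and keep the terms that involve between 1 and $n^\eta$ rows. For independent $Z,Z'$, this orthogonal projection of the likelihood ratio has squared norm
$$\sum_{1\le j\le n^\eta}\binom nj p^{2j}\,\mathbb E(\xi^t-1)^j\le\sum_{1\le j\le n^\eta}\frac{5^j}{j!}\,\mathbb E|\xi^t-1|^j .\tag{6.1}$$
By the Cauchy–Schwarz inequality, it suffices to show that this is $o(1)$.

On the event $|\xi-1|\le n^{-\eta}/t$ we have $|\xi^t-1|\le2n^{-\eta}$. This event contributes $o(1)$ to (6.1).

The variable $|Z\cap Z'|$ is hypergeometric with mean $\mu$. Its moment generating function is at most that of the corresponding binomial variable [13]. Hence the complementary event has probability at most $2e^{-n^{3\eta}/6}$. Moreover, for $0\le s\le2tn^\eta$ we have $s\le\mu$, and so
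$$\mathbb E\xi^s\le\mathbb Ee^{s(\xi-1)}\le e^{s^2/\mu}=O(1).$$
Since $|\xi^t-1|^j\le1+\xi^{tj}$, the Cauchy–Schwarz inequality shows that the complementary event also contributes $o(1)$. □

*Remark* 6.2. At $k=\sqrt n$, the exponent of Theorem 5.1 matches the barrier of Theorem 6.1. Over all $k$, a gap remains between $1/10$ and $5-2\sqrt6$. The exponent of our algorithm exceeds $1/10$ only for $1/2<\kappa<3/5$, and we do not know whether it can be lowered there.
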